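# Log-Concavity and Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hypothesis Transfer Learning (HTL), the source domain hands over predictors and its data are discarded. We ask how much is lost by doing so. For regression with $m$ noisy target examples, we show that only a constant factor is lost whenever the posterior of the target parameter given the source data is log-concave. The source publishes $16m+1$ posterior draws, knowing nothing about the target inputs, and the target runs a form of biased Regularized Least Squares on their predictions. The resulting excess risk is within a constant factor of that of the best algorithm with full access to the source data. The factor depends only on a signal-to-noise ratio, and not on the dimension, the sample sizes, the source model or the input distributions. The proof uses the recent solution of Bourgain's slicing problem. We also show that the number of hypotheses is optimal up to their numerical precision, and that superpolynomially many are needed if either log-concavity or the noise is removed.

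## 1. Introduction

A learner with few examples of a target task can often profit from a related source task. In Domain Adaptation (DA), it does so by working with the source sample itself. That sample then has to be stored, shared and processed again for every new target.

HTL, formalized by Kuzborskij & Orabona (2013), avoids this burden by keeping only hypotheses trained on the source. Its standard algorithm is Regularized Least Squares (RLS) biased towards these hypotheses. The theory of HTL mostly compares it with learning from the target alone. The reason for using HTL, however, is that it should replace DA, and this calls for a different comparison. Can a few hypotheses be worth as much as the source data? How many are needed? Is a method as simple as biased RLS enough to extract their value?

There are grounds for doubt. A large source sample can confine the parameter to a polytope with a huge number of facets, and which facets matter depends on a target that the source never sees. The best DA algorithm uses this polytope in a nonlinear way.

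We answer the three questions for all models in which the source data leave a log-concave posterior. These include linear, logistic and quantile regression sources, and noiseless linear classification sources, with any log-concave prior, in any dimension and under any covariate shift. Suppose that the target noise is $N(0,\sigma^2)$ and that the posterior variance of each prediction is at most $v$. We give an HTL scheme with $16m+1$ hypotheses whose expected excess risk satisfies

$$\mathcal E^{\rm HTL}\le C\Big(1+\frac v{\sigma^2}\Big)\,\mathcal E^{\rm DA}.$$

Here $C$ is a universal constant, and $\mathcal E^{\rm DA}$ is the best excess risk achievable with all the source data, unlimited unlabeled target data and unlimited computation. The inequality has no additive term and no logarithm. It holds separately for every source sample and every target input distribution.

We also determine both risks, up to the same factor, from the posterior covariance alone. Three lower bounds, valid for all HTL schemes, show that the linear number of hypotheses, the assumption on the posterior and the noise are each needed.

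Section 2 sets up the problem, and Section 3 discusses earlier work. Section 4 describes the algorithm. The main result is Theorem 2 in Section 5. Its consequences are in Section 5.1, and the proofs are in Sections 5.2 and 5.3. Section 6 concludes.

## 2. Definitions and Problem Setting

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Differential entropy, mutual information and relative entropy are denoted by $h$, $I$ and $\mathrm{KL}$, with natural logarithms. The letters $c,C$ denote positive universal constants that may change from line to line.

A random vector is *isotropic* if it has mean zero and identity covariance. A distribution is *log-concave* if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. We use two standard facts (see Lovász & Vempala, 2007):

- Log-concavity is preserved by affine maps, products and convolutions.
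- An isotropic log-concave variable on $\mathbb R$ has density at most $1$, and its fourth and sixth moments are at most $C$.

Target inputs $x\in\mathbb R^d$ follow a distribution $\mu$ with finite second moment matrix $\Sigma=\mathbb E\,xx^\top$. The regression function is $f_w(x)=w^\top x$. Since $d$ is arbitrary, $x$ may be any finite feature expansion.

The label of $x$ is drawn from $P_{f_w(x)}$. Here $(P_a)$ is a family of distributions indexed by an interval that contains $f_w(x)$ almost surely. We assume that, for some $0<s\le\sigma$,

$$P_a\text{ has mean }a\text{ and variance at most }\sigma^2,\qquad \mathrm{KL}(P_a\|P_b)\le\frac{(a-b)^2}{2s^2}.\tag{1}$$

Gaussian noise satisfies (1) with $s=\sigma$. Labels in $\{-1,1\}$ with means in $[-\frac12,\frac12]$ satisfy it with $\sigma^2=1$ and $s^2=\frac34$.

The training set $S$ consists of $m\ge1$ examples, i.i.d. given $w$. Under the square loss, the excess risk of a hypothesis $f$ is $\|f-f_w\|_\mu^2=\mathbb E_{x\sim\mu}(f(x)-f_w(x))^2$.

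### 2.1. Hypothesis Transfer Learning Problem

Let $\Omega$ denote everything observed in the source domain. We model relatedness by a joint distribution of $(\Omega,w)$, with $S$ independent of $\Omega$ given $w$. The *source posterior* $\Pi$ is the law of $w$ given $\Omega$. It has mean $\bar w$ and a finite covariance matrix $\Gamma$.

For an algorithm $A$ with output $\hat f$, put

$$\mathcal E(A)=\mathbb E\big[\|\hat f-f_w\|_\mu^2\,\big|\,\Omega\big].$$

**Definition 1** (DA benchmark)**.** *$\mathcal E^{\rm DA}$ is the infimum of $\mathcal E(A)$ over all algorithms that know the model and receive $\Omega$, $\mu$ and $S$.*

**Definition 2** (HTL scheme)**.** *An HTL scheme consists of two possibly randomized maps. The source map turns $\Omega$ into a list of hypotheses. The target map turns this list and $S$ into a hypothesis.*

The posterior is log-concave in the usual convex models. For example, let the source parameter $w'$ have a log-concave prior, such as a Gaussian, a Laplace distribution or the uniform distribution on a convex body. Let the source likelihood be log-concave in $w'$. Finally, let $w$ be an affine image of $w'$ plus an independent log-concave perturbation. Then $\Pi$ is log-concave, whatever the source inputs are.

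Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma^{1/2}\Sigma\Gamma^{1/2}$, and define

$$\Lambda(u)=\sum_i\min\{\lambda_i,u\}.$$

We denote by $v$ a known bound on the posterior variance of a prediction, so that $x^\top\Gamma x\le v$ for $\mu$-almost every $x$. Then $\sum_i\lambda_i=\mathbb E\,x^\top\Gamma x\le v$. For labels in $[-B,B]$, one can take $v=B^2$.

## 3. Related Work

Kuzborskij & Orabona (2013) studied the leave-one-out error of biased RLS in terms of the target risk of the source hypothesis. Following Tommasi et al. (2010), they also considered combining several sources with regularized weights. Our algorithm has this form, and our question comes from their discussion of how HTL relates to DA. Later analyses gave fast rates (Kuzborskij & Orabona, 2017), transformation functions (Du et al., 2017), surrogate classification losses (Aghbalou & Staerman, 2023) and minimax rates with one black-box predictor (Zhou, 2026). These works do not compete with the best use of the source data.

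The closest comparisons with DA that we know are the following.

- Hanneke & Kpotufe (2019) found minimax rates for classification under a transfer exponent. These rates are the better of a source-only rate and a target-only rate.
- Hanneke & Kpotufe (2024) studied situations where the two samples together are worth more than either alone. Their procedures use the source sample.
- Shabanzadeh et al. (2026) showed that, in a linear model with power-law spectra, the pretrained estimator is enough to reach the minimax rate for the two samples together.

Our formulation is average-case, so it does not contain these minimax results. In exchange, it allows arbitrary spectra and eigenvectors and non-Gaussian source models, and it compares risks instance by instance. In this generality, one hypothesis is not enough.

Updating an ensemble by least squares is the idea behind the ensemble Kalman filter (Evensen, 1994; Al-Ghattas & Sanz-Alonso, 2024). Low-rank Gaussian summaries of a source posterior were used for transfer by Shwartz-Ziv et al. (2022). Our upper bound is close to the analyses of random features by Bach (2017) and Rudi & Rosasco (2017), and it borrows the splitting argument of Halko et al. (2011). Such analyses compare an ensemble with an exact *linear* method.

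To compare with all methods, we need a lower bound on the Bayes risk. The van Trees inequality is vacuous for a uniform distribution on a polytope. Aras et al. (2019) obtained bounds for log-concave priors that avoid this problem, and Bobkov & Madiman (2011) expressed the slicing problem in terms of entropy. For an isotropic log-concave vector observed in strong Gaussian noise, a constant-factor bound follows from Guan (2024). Theorem 4 below allows any covariance, design and noise level, and every label model satisfying (1). We are not aware of an earlier constant-factor equivalence between HTL and DA for general log-concave sources.

## 4. Hypothesis Transfer Learning through Posterior Draws

Let $Q$ be a log-concave distribution with mean $\bar w$ and covariance $\Gamma$. If $\Pi$ is log-concave, we can take $Q=\Pi$. The choice $Q=N(\bar w,\Gamma)$ is always available.

**Algorithm 1.** *The source draws $w_0,\dots,w_{2n}$ independently from $Q$ and publishes the hypotheses $f'_j=f_{w_j}$. The target forms the features*

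$$\phi(x)=\frac1{\sqrt{2n}}\big(f'_{2j}(x)-f'_{2j-1}(x)\big)_{j=1}^n$$

*and sets $\tau=\sigma^2+v$. At an input $x$, it predicts $f'_0(x)+\phi(x)^\top\beta_x$, where*

$$\beta_x=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \sum_{i=1}^m\big(y_i-f'_0(x_i)-\phi(x_i)^\top\beta\big)^2+\big(\phi(x)^\top\beta\big)^2+\tau\|\beta\|^2.\tag{2}$$

We write $\mathcal E^{\rm HTL}$ for the excess risk of this scheme. The source needs no information about $\mu$, so one release serves all target input distributions. The target only evaluates the source hypotheses at its own inputs.

Without its middle term, (2) is RLS biased towards $f'_0$. The middle term adds the test input to the training set, labeled by $f'_0$. This device is due to Vovk (2001) and Azoury & Warmuth (2001). It lets us handle unbounded hypotheses, and it can be dropped for bounded ones (Remark 1).

## 5. Analysis by Entropy

The upper bound for Algorithm 1 depends on $\Pi$ only through $\Gamma$. We must therefore show that a DA algorithm gains little from knowing the rest of $\Pi$. The following quantity controls this gain.

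**Definition 3** (Entropy deficit)**.** *$\kappa(\Pi)$ is the smallest $\kappa\in[0,\infty]$ such that, for every $j$, every isotropic affine image $\xi\in\mathbb R^j$ of $w\sim\Pi$ satisfies $\mathrm{KL}(\xi\,\|\,N(0,I_j))\le\kappa j$.*

We use the slicing theorem in its form for densities. The passage from convex bodies to densities is due to Ball (1988) and Klartag (2006).

**Theorem 1** (Klartag & Lehec, 2025, building on Guan, 2024)**.** *There is a universal constant $L$ such that every isotropic log-concave density on $\mathbb R^j$ is bounded by $L^j$.*

Such a density has entropy at least $-j\log L$. For isotropic $\xi$, we have $\mathrm{KL}(\xi\|N(0,I_j))=\frac j2\log(2\pi e)-h(\xi)$. Hence

$$\kappa(\Pi)\le\log\big(L\sqrt{2\pi e}\big)\quad\text{for every log-concave }\Pi.\tag{3}$$

Our main result is the following.

**Theorem 2.** *Assume (1). Let $k^*$ be the number of eigenvalues $\lambda_i$ larger than $\tau/m$. Then $k^*\le m$, and for $n\ge\max\{1,8k^*\}$,*

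$$\tfrac14e^{-6\kappa(\Pi)-4}\,\Lambda\Big(\frac{s^2}m\Big)\ \le\ \mathcal E^{\rm DA}\ \le\ \mathcal E^{\rm HTL}\ \le\ C\,\Lambda\Big(\frac\tau m\Big).$$

*In particular, if $\Pi$ is log-concave, then Algorithm 1 with $16m+1$ source hypotheses satisfies*

$$\mathcal E^{\rm HTL}\le C\,\frac{\sigma^2+v}{s^2}\,\mathcal E^{\rm DA}.\tag{4}$$

Lower bounds on the number of hypotheses need a limit on precision, because one real number could encode all of $\Omega$. In the next theorem, the inputs are the $d$ standard basis vectors. A *$q$-bit scheme* publishes hypotheses whose values take $q$ bits per input in total, so its release has at most $2^{qd}$ possible values. Both of its maps are otherwise arbitrary.

**Theorem 3.** *In the following statements, risks are also averaged over $\Omega$.*

*(a) For every $1\le k\le m$, there is a problem with log-concave posteriors, $N(0,1)$ noise and $v=1$ in which $\mathcal E^{\rm DA}\le Ck/m$, while every $q$-bit scheme with $q\le k/6$ has excess risk at least $1/4$.*

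*(b) If log-concavity is not required, there is a problem with $N(0,1)$ noise and $v=1$ in which $\mathcal E^{\rm DA}\le5e^{-m/10}$, while every $q$-bit scheme with $q\le e^{m/10}/6$ has excess risk at least $1/4$.*

*(c) For all large $m$, there is a problem with log-concave posteriors and noiseless labels in which $\mathcal E^{\rm DA}\le1/m$, while every $q$-bit scheme with $q\le\exp(m^{1/21})$ has excess risk at least $c/\sqrt m$.*

### 5.1. Implications

In this discussion, $\Pi$ is log-concave and $\tau/s^2$ is bounded.

**The value of a source.** Both risks have order $\sum_i\min\{\lambda_i,\sigma^2/m\}$. The best single source hypothesis is the posterior mean, and its expected excess risk is $\sum_i\lambda_i$. Thus the target risk of the source hypothesis sees only the trace of the relevant spectrum. Two sources with the same trace can differ in value by a factor of order $m$, depending on whether their uncertainty lies in one direction or in many.

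**The number of hypotheses.** Since $k^*s^2/m\le\Lambda(s^2/m)$, Theorem 2 gives $k^*\le Cm\,\mathcal E^{\rm DA}/s^2$. The better the transfer, the fewer hypotheses it needs. By Theorem 3(a), order $m$ hypotheses are necessary in general, up to the number of bits per value. A single hypothesis with $b$-bit values can lose a factor of order $m/b$.

**Negative transfer.** A DA algorithm is free to ignore $\Omega$. Under the model, (4) therefore also compares Algorithm 1 with every learner that uses only target data.

**Worst-case guarantees.** One cannot replace the log-concave distribution by a worst case over a convex set. In the construction for Theorem 3(b) with $K$ source tasks, convex aggregation has excess risk $O(\sqrt{\log K/m})$ on their whole convex hull (Tsybakov, 2003). Yet Lemma 3 below shows that every scheme with $q\le K/6$ has worst-case excess risk at least $1/4$ there. In translation-invariant models, however, the prior can be removed.

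**Corollary 1.** *Let the source observe $y'=X'w+\varepsilon'$, where $X'$ is a fixed matrix of rank $d$ and $\varepsilon'$ has a known log-concave density $p$. Let the target noise be $N(0,\sigma^2)$. Run Algorithm 1 with $n=8m$ and with $Q$ proportional to $p(y'-X'w)$. Assume that, almost surely, the covariance $\Gamma$ of $Q$ satisfies $x^\top\Gamma x\le v$ for $\mu$-almost every $x$. Then, for every fixed $w\in\mathbb R^d$, the expected excess risk is at most $C(1+v/\sigma^2)$ times the minimax excess risk over $\mathbb R^d$ of algorithms that receive $X'$, $y'$, $\mu$ and $S$.*

*Proof.* Let $\hat w$ be the least squares estimate from the source, and let $e=y'-X'\hat w$. The law of $(e,w-\hat w)$ does not depend on $w$. Given $e$, the vector $\delta=w-\hat w$ has density proportional to $p(e-X'\delta)$, which is $Q$ translated by $-\hat w$. Algorithm 1 commutes with translations. By Theorem 2, its risk at every $w$ is therefore at most $C(\tau/\sigma^2)\,\mathbb E\Lambda(\sigma^2/m)$.

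For the lower bound, take $w=Ru$ with $u$ uniform on the unit ball. The posterior is log-concave. After translation by $-w$, its density is proportional to $p(\varepsilon'-X'\delta)\mathbf 1\{\|Ru+\delta\|\le R\}$. As $R\to\infty$, the indicator tends to one, so the covariance tends to $\Gamma$ almost surely. The first inequality of Theorem 2 does not involve $v$. Together with Fatou's lemma, it bounds the minimax risk below by $c\,\mathbb E\Lambda(\sigma^2/m)$. □

### 5.2. Proof of Theorem 2

We condition on $\Omega$ throughout. Diagonalizing $\Gamma^{1/2}\Sigma\Gamma^{1/2}$ gives, $\mu$-almost everywhere,

$$f_w=f_{\bar w}+\sum_{i=1}^{d'}\xi_i\,p_i,\qquad \mathbb E_\mu[p_ip_j]=\lambda_i\mathbf 1\{i=j\}.\tag{5}$$

Here $d'$ is the number of positive eigenvalues, the $p_i$ are linear functions, and $\xi$ is an isotropic affine image of $w$. If $d'=0$, the lower bound is trivial.

The lower bound is Theorem 4 and the upper bound is Theorem 5. For the former, we give the learner an additional Gaussian observation of $\xi$. Put

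$$a_i=\frac{m\lambda_i}{s^2},\qquad D=\sum_i\min\{a_i,1\},\qquad U_i=\sqrt{a_i}\,\xi_i+Z_i,$$

where $Z$ is a standard Gaussian vector independent of $(w,S)$. The best linear estimate of $\xi_i$ from $U_i$ has mean squared error $1/(1+a_i)$. We compare the optimal estimate with it through the ratio

$$\rho_i=(1+a_i)\,\mathbb E\big(\xi_i-\mathbb E[\xi_i\mid U,S]\big)^2.$$

Individual ratios can be small. The next lemma shows that few of them are.

**Lemma 1.** *Let $\kappa=\kappa(\Pi)<\infty$. For every $B\subseteq\{1,\dots,d'\}$,*

$$\sum_{i\in B}\log\frac1{\rho_i}\le2\kappa|B|+(2\kappa+2)D.$$

*Proof.* Assume that $B$ is nonempty, and let $J=B\cup\{i:a_i>1\}$. Then $|J|\le|B|+D$.

The vector $(\xi_B,U_J)$ is a linear function of $(\xi_J,Z_J)$. Replacing $\xi_J$ by a standard Gaussian vector turns it into a Gaussian vector with the same mean and covariance. By data processing, the relative entropy of the original vector from this Gaussian is at most $\kappa|J|$. Since the first two moments agree, that relative entropy equals the difference of their entropies. Also, $h(U_J)$ is at most its Gaussian counterpart. Subtracting gives

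$$h(\xi_B\mid U_J)\ge\sum_{i\in B}\frac12\log\frac{2\pi e}{1+a_i}-\kappa|J|.\tag{6}$$

We next bound the information in the remaining observations. We use the inequality $I(\xi;Y\mid V)\le\mathbb E\,\mathrm{KL}(P_{Y\mid\xi,V}\|P'_{Y\mid V})$, which holds for every kernel $P'$. With a standard Gaussian as $P'$, it gives

$$I(\xi;U_{J^c}\mid U_J)\le\frac12\sum_{i\notin J}a_i\le\frac D2.$$

Now let $P'$ be the law of a training set with parameter $\mathbb E[w\mid U]$. This law is defined because the family $(P_a)$ is indexed by an interval. By (1) and (5),

$$I(\xi;S\mid U)\le\frac12\sum_ia_i\,\mathbb E\big(\xi_i-\mathbb E[\xi_i\mid U]\big)^2\le\frac12\sum_i\frac{a_i}{1+a_i}\le\frac D2.$$

By the chain rule, $h(\xi_B\mid U,S)\ge h(\xi_B\mid U_J)-D$. On the other hand, subadditivity and the Gaussian upper bound on entropy give

$$h(\xi_B\mid U,S)\le\sum_{i\in B}\frac12\log\frac{2\pi e\,\rho_i}{1+a_i}.$$

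Combining these two inequalities with (6) yields $\frac12\sum_{i\in B}\log(1/\rho_i)\le\kappa(|B|+D)+D$. □

The deficit is paid only on the coordinates in $J$. All other coordinates, however many, enter through their total signal. This is why the dimension does not appear.

**Theorem 4.** *$\mathcal E^{\rm DA}\ge\frac14e^{-6\kappa(\Pi)-4}\Lambda(s^2/m)$.*

*Proof.* We may assume that $\kappa=\kappa(\Pi)$ is finite. Apply Lemma 1 to $B=\{i:\log(1/\rho_i)>6\kappa+4\}$. It gives $(4\kappa+4)|B|\le(2\kappa+2)D$, so $|B|\le D/2$. Consequently, $\sum_{i\notin B}\min\{a_i,1\}\ge D/2$.

Let $\hat f\in L^2(\mu)$ be the output of a DA algorithm $A$, and put $\hat\xi_i=\mathbb E_\mu[(\hat f-f_{\bar w})p_i]/\lambda_i$. Bessel's inequality gives $\|\hat f-f_w\|_\mu^2\ge\sum_i\lambda_i(\hat\xi_i-\xi_i)^2$. The estimate $\hat\xi_i$ is no better than $\mathbb E[\xi_i\mid U,S]$. Using $a/(1+a)\ge\frac12\min\{a,1\}$, we obtain

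$$\mathcal E(A)\ge\frac{s^2}m\sum_{i\notin B}\rho_i\,\frac{a_i}{1+a_i}\ge\frac{s^2}m\,e^{-6\kappa-4}\,\frac D4.$$

Finally, $s^2D/m=\Lambda(s^2/m)$. □

The upper bound needs a negative moment of a sample covariance matrix. More general bounds of this kind are in Mourtada (2022). We include a short proof of the case we use.

**Lemma 2.** *Let $\Xi$ be a $k\times n$ matrix with i.i.d. isotropic log-concave columns, where $k\ge1$ and $n\ge8k$. Let $\omega$ be the smallest eigenvalue of $G=\Xi\Xi^\top/n$. Then $\mathbb E\,\omega^{-2}\le C$.*

*Proof.* Let $0<u\le1/86$. For a fixed unit vector $\theta$, the vector $\Xi^\top\theta$ has density at most $1$ on $\mathbb R^n$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence, for every fixed $\theta$ with $\|\theta\|\ge1$,

$$\mathbb P(\theta^\top G\theta\le5u)\le(10\pi e\,u)^{n/2}\le(86u)^{4k}.\tag{7}$$

Let $F$ be the event that $\omega\le u$ and $\operatorname{tr}G\le k/u$. Draw $\theta\sim N(0,I_k/k)$ independently of $\Xi$. Express it in an eigenbasis of $G$ whose first vector corresponds to $\omega$.

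Suppose that $\theta_1\in[1,2]$ and that $|\theta_i|\le u/\sqrt k$ for all $i\ge2$. On $F$, this implies $\|\theta\|\ge1$ and $\theta^\top G\theta\le5u$. Given $\Xi$, these conditions on $\theta$ have probability at least

$$0.39\,e^{-2k}(0.48u)^{k-1}\ge(u/20)^k.$$

By (7) and Fubini's theorem, $\mathbb P(F)\le(20\cdot86^4u^3)^k$. Since also $\mathbb P(F)\le1$, we get $\mathbb P(F)\le Cu^3$.

Markov's inequality and the bound on sixth moments give $\mathbb P(\operatorname{tr}G>k/u)\le u^3\,\mathbb E(\operatorname{tr}G/k)^3\le Cu^3$. Thus $\mathbb P(\omega\le u)\le Cu^3$, and integration proves the claim. □

**Theorem 5.** *For every posterior $\Pi$, every $n\ge1$ and every integer $0\le k\le n/8$,*

$$\mathcal E^{\rm HTL}\le C\Big(\frac{k\tau}{m+1}+\sum_{i>k}\lambda_i\Big).$$

*Proof.* We may assume $k\le d'$. Put $N=m+1$ and $T=\sum_{i>k}\lambda_i$. We start with a leave-one-out argument in the style of Forster & Warmuth (2002).

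Draw $N$ target examples. Let $\Phi$ be the matrix with rows $\phi(x_i)^\top$, and put

$$H=\Phi(\Phi^\top\Phi+\tau I)^{-1}\Phi^\top,\qquad r_i=f_w(x_i)-f'_0(x_i),\qquad\varepsilon_i=y_i-f_w(x_i).$$

If the algorithm is trained without example $i$, its error at $x_i$ is

$$\sum_{l\ne i}H_{il}(r_l+\varepsilon_l)-r_i=-\big((I-H)r\big)_i-H_{ii}r_i+\sum_{l\ne i}H_{il}\varepsilon_l.\tag{8}$$

Each of these $N$ errors has second moment $\mathcal E^{\rm HTL}$.

By (5), $f_w-f'_0=\sum_l\zeta_lp_l$. The vector $\zeta$ is independent of the inputs and of $\Phi$, and $\mathbb E\,\zeta\zeta^\top=2I$. In particular, the conditional mean of $r_i^2$ given the inputs and $\Phi$ is at most $2v$. We also have $\sum_iH_{ii}^2\le\operatorname{tr}H^2\le\operatorname{tr}H$. The noises are conditionally independent and centered, so squaring (8) and summing gives

$$N\mathcal E^{\rm HTL}\le2\,\mathbb E\|(I-H)r\|^2+(4v+\sigma^2)\,\mathbb E\operatorname{tr}H.\tag{9}$$

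We now separate the first $k$ terms of (5) from the others:

$$\Phi=n^{-1/2}P\,\Xi+\Phi_2,\qquad r=P\zeta_{\le k}+r_2.$$

Here $P$ is the $N\times k$ matrix with entries $p_l(x_i)$. Column $j$ of $\Xi$ holds the first $k$ coefficients of $(f'_{2j}-f'_{2j-1})/\sqrt2$. These columns are i.i.d., isotropic and log-concave. The remainders satisfy

$$\mathbb E\|\Phi_2\|_F^2=NT,\qquad\mathbb E\|r_2\|^2=2NT.$$

The matrix $\Phi-\Phi_2$ has rank at most $k$. Hence the squared singular values of $\Phi$ after the $k$-th sum to at most $\|\Phi_2\|_F^2$, and $\operatorname{tr}H\le k+\|\Phi_2\|_F^2/\tau$. The last term of (9) is therefore at most $4(k\tau+NT)$.

For the first term, $Hr$ is the RLS fit of $r$. So for every $\beta$,

$$\|(I-H)r\|^2\le\|r-\Phi\beta\|^2+\tau\|\beta\|^2.$$

If $k=0$, the choice $\beta=0$ finishes the proof. Otherwise, take $G$ and $\omega$ from Lemma 2, and set

$$W=n^{-1/2}\,\Xi^\top G^{-1},\qquad\beta=W\zeta_{\le k}.$$

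Then $r-\Phi\beta=r_2-\Phi_2\beta$ and $W^\top W=G^{-1}$. Averaging over $\zeta$ gives

$$\mathbb E_\zeta\|\beta\|^2\le\frac{2k}\omega,\qquad\mathbb E_\zeta\|\Phi_2\beta\|^2=2\|\Phi_2W\|_F^2\le\frac{2\|\Phi_2\|_F^2}\omega.$$

Therefore

$$\mathbb E\|(I-H)r\|^2\le4NT+4\,\mathbb E\frac{\|\Phi_2\|_F^2}\omega+2k\tau\,\mathbb E\frac1\omega.$$

Given the inputs, each entry of $\Phi_2$ is centered and log-concave, so its fourth moment is at most $C$ times its squared variance. The variable $\omega$ is independent of the inputs. Applying the Cauchy–Schwarz inequality entry by entry, conditionally on the inputs, and then Lemma 2, we get $\mathbb E[\|\Phi_2\|_F^2/\omega]\le CNT$. Lemma 2 also gives $\mathbb E[1/\omega]\le C$. Substituting into (9) proves the theorem. □

**Remark 1.** Suppose that the source hypotheses are bounded by $B$ and that $\tau\ge B^2$. If the middle term of (2) is dropped, the error (8) becomes

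$$(1-H_{ii})^{-1}\Big[-\big((I-H)r\big)_i+\sum_{l\ne i}H_{il}\varepsilon_l\Big].$$

Here $(1-H_{ii})^{-1}\le1+\|\phi(x_i)\|^2/\tau\le3$. Theorems 5 and 2 thus hold for ordinary biased RLS as well.

**Remark 2.** Rounding every published value to within $\eta$ adds at most $C\eta^2$ to the bound of Theorem 5. The rounding errors are absorbed into $\Phi_2$ and $r_2$, and they contribute at most $CN\eta^2$ to $\sum_iH_{ii}^2r_i^2$.

*Proof of Theorem 2.* We have $k^*\tau/m\le\sum_i\lambda_i\le v\le\tau$, so $k^*\le m$. The first inequality is Theorem 4. The second holds because a DA algorithm can simulate Algorithm 1. The third is Theorem 5 with $k=k^*$. Finally, (4) follows from (3) and $\Lambda(\tau/m)\le(\tau/s^2)\Lambda(s^2/m)$. □

### 5.3. Proof of Theorem 3

By fixing the random seeds, we may assume that the release is a function $M$ of $\Omega$. Its entropy is at most $qd\log2$.

Parts (a) and (b) share a construction. Let $\mu$ be uniform on the $d\ge2m$ basis vectors. Let $\Omega$ be a $d\times K$ matrix $\Psi$ of independent uniform signs, whose columns are the source tasks. The target parameter is $w=\Psi\theta$, where $\theta$ is independent of $\Psi$ and $\mathbb E\,\theta\theta^\top=I_K/K$. The noise is $N(0,1)$, and $v=1$ is a valid variance bound.

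**Lemma 3.** *In this problem, every $q$-bit scheme has excess risk at least $\frac12(1-3q/K)$.*

*Proof.* Condition on the training inputs, and let $O$ be the set of coordinates they cover. Reveal $\theta$, the noises and the rows $\Psi_O$ to the learner, which can only help it.

For $x\notin O$, the best estimate of $w_x$ is then $\sum_i\theta_ib_{xi}$, where $b_{xi}=\mathbb E[\Psi_{xi}\mid M,\Psi_O]$. Since $\theta$ is independent of $\Psi$, its mean squared error is $1-\frac1K\sum_i\mathbb E\,b_{xi}^2$. Pinsker's inequality and the independence of the entries of $\Psi$ give

$$\frac12\sum_{x\notin O}\sum_i\mathbb E\,b_{xi}^2\le\sum_{x\notin O}\sum_iI(\Psi_{xi};M\mid\Psi_O)\le qd\log2.$$

At least $d/2$ coordinates lie outside $O$. The excess risk is thus at least $\frac12-2q\log2/K\ge\frac12(1-3q/K)$. □

*Proof of (a).* Take $K=k$ and $\theta$ uniform on $[-\sqrt{3/k},\sqrt{3/k}]^k$. The posterior is log-concave, and its covariance has rank at most $k$. Theorem 5 gives $\mathcal E^{\rm DA}\le Ck/m$, and Lemma 3 gives the lower bound. □

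By Remark 2, Algorithm 1 attains excess risk $Ck/m$ in this problem with $q=O(k\log(2m))$.

*Proof of (b).* Take $K=\lceil e^{m/10}\rceil$, and let $\theta$ be a uniformly random basis vector. Lemma 3 gives the lower bound.

A DA algorithm can output the column of $\Psi$ with the least training error. Suppose that the training inputs are distinct. By Chernoff's bound, a given wrong column fits at least as well as the true one with probability at most

$$\Big(\frac{1+e^{-1/2}}2\Big)^m\le e^{-m/5}.$$

A union bound gives $\mathcal E^{\rm DA}\le4(e^{-m/10}+m^2/d)$. It remains to take $d$ large. □

*Proof of (c).* We make one rarely observed coordinate a complicated convex function of the others. Put $b=\lceil m^{1/20}\rceil$, $J=\lceil m^{4/5}\rceil$ and $d=Jb+1$.

*Construction.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. For $u\in\mathbb R^b$, let $\psi(u)=\prod_l\chi(bu_l)$. For an odd function $\alpha:\{\pm1\}^b\to\{\pm1\}$, define

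$$g_\alpha(u)=\tfrac12\|u\|^2+\eta\,\alpha(\operatorname{sign}u)\,\psi(u),\qquad\eta=c_0b^{-3}.$$

This function is smooth, because $\psi$ vanishes near the coordinate hyperplanes. The Hessian of $\psi$ has entries of size at most $Cb^2$, and hence operator norm at most $Cb^3$. So $g_\alpha$ is convex for a small universal $c_0\le1/10$.

Let $\Omega=(\alpha_1,\dots,\alpha_J)$ consist of independent uniformly random odd functions. Given $\Omega$, let $w=(u_1,\dots,u_J,t)$ have density proportional to

$$e^{-t}\,\mathbf 1\Big\{t\ge\sum_jg_{\alpha_j}(u_j)\Big\}.$$

This density is log-concave. The blocks $u_j$ are independent with densities proportional to $e^{-g_{\alpha_j}}$, and $t=\sum_jg_{\alpha_j}(u_j)+E$ with an independent standard exponential $E$. Let $\mu$ give mass $1/(2m)$ to the coordinate of $t$ and spread the remaining mass evenly.

*The DA risk.* All coordinates of $u_1,\dots,u_J$ are observed except with probability at most $d\,e^{-m/(2d)}$, which is superpolynomially small. When they are all observed, $t$ can be predicted with mean squared error $1$. Otherwise, predict zero. The failure event is independent of $w$, and the second moments of $w$ are polynomial in $m$. Hence $\mathcal E^{\rm DA}\le1/m$ for large $m$.

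*The HTL risk.* With probability at least $1/2$, independently of $(\Omega,w)$, the coordinate $t$ is unobserved. Condition on this event and reveal all the $u_j$ to the learner.

Let $\bar u_j$ be whichever of $\pm u_j$ has a positive first coordinate. Since $\alpha_j$ is odd, the density of $\bar u_j$ is proportional to $e^{-\|u\|^2/2}\cosh(\eta\psi(u))$. Thus $\bar u=(\bar u_j)$ is independent of $\Omega$, and $\operatorname{sign}\bar u_j$ is uniform over $2^{b-1}$ patterns.

Put $A_j=\alpha_j(\operatorname{sign}\bar u_j)$ and $R_j=\alpha_j(\operatorname{sign}u_j)$. Given $(\Omega,\bar u)$, the $R_j$ are independent, with $\mathbb P(R_j=\pm1)$ proportional to $e^{\mp\eta\psi(\bar u_j)}$. Moreover,

$$u_j=A_jR_j\bar u_j,\qquad t=\frac12\sum_j\|\bar u_j\|^2+\eta\sum_j\psi(\bar u_j)R_j+E.$$

The learner sees $M$, $\bar u$ and the products $A_jR_j$.

View $\Omega$ as a sequence of independent fair bits $z_1,z_2,\dots$. The vector $A$ consists of a subset of these bits, chosen independently of $\Omega$, and each bit is chosen with probability $2^{1-b}$. By the chain rule and the independence of the bits,

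$$I(A;M\mid\bar u)\le2^{1-b}\sum_lI(z_l;M\mid z_1,\dots,z_{l-1})\le2^{1-b}qd\log2=o(1).$$

By Pinsker's inequality, replacing $A$ by independent uniform signs changes the law of $(M,\bar u,A,R,E)$ by $o(1)$ in total variation. After this replacement, the learner's estimate $\hat t$ is independent of $(R,E)$ given $\bar u$.

For a standard Gaussian $u$, a union bound gives $\mathbb P(\psi(u)=1)\ge1-\sqrt{2/\pi}>1/5$. The weight $\cosh(\eta\psi)$ only increases this probability. So with probability $1-o(1)$, at least $J/10$ blocks have $\psi(\bar u_j)=1$.

The corresponding $R_j$ are i.i.d. signs with probabilities in $[0.4,0.6]$. Their sum takes any one value with probability at most $C/\sqrt J$. Conditioning on all the other variables, we obtain $|\hat t-t|\ge c\,\eta\sqrt J$ with probability at least $3/4-o(1)$.

In the original experiment, this probability is at least $1/2$ for large $m$. The excess risk is therefore at least $c\,\eta^2J/m\ge c/\sqrt m$. □

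## 6. Conclusions and Future Work

For log-concave sources and targets with a bounded signal-to-noise ratio, HTL is as accurate as DA up to a constant factor. A number of hypotheses linear in the target sample size replaces a source sample of any size, and biased RLS is enough to use them. The common risk is determined by the spectrum of the posterior covariance on the target inputs. Without log-concavity, or without noise, no polynomial-size release has this property in general.

The result has limitations. Outside Corollary 1, it is an average-case statement under a correctly specified model. Its constant depends on the slicing constant and is far from optimized. Theorem 3(c) shows that the guarantee fails at zero noise, but we do not know the best dependence on the signal-to-noise ratio.

Two extensions remain open. One is the zero-one loss, where the tails of the posterior matter and its covariance may not suffice. The other is a long sequence of domains, each of which receives only hypotheses from its predecessor. There, one would like to keep the constant factors from accumulating.
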